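\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathsf{c}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\nor}[1]{\left\| #1 \right\|}
\newcommand{\ip}[1]{\left\langle #1 \right\rangle}

\title[Neuron pruning of wide Gaussian networks]{Sparse Neuron Pruning of Wide Gaussian Networks: Quenched Functional Large Deviations and a Weight-Decay Limit Shape for ReLU}
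\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60F10, 60B20, 68T07}
\keywords{Neural Networks, Large Deviations, Lottery Tickets, Weight Decay}

\begin{document}

\begin{abstract}
We determine which functions can be obtained by deleting all but a vanishing fraction of the neurons of one deep network with Gaussian weights (LeCun initialization, no biases). For a ReLU network of fixed depth $L$, width $n\to\infty$ and input dimension $d=o(n)$, the subnetworks with at most $tLn(d/n)^{1/L}/\log(n/d)$ neurons fill out, in the uniform norm on the unit ball, exactly the set of functions with weight-decay cost at most $t$. In fixed dimension, this gives the sharp asymptotic size of the smallest subnetwork that approximates a given function, at all but countably many fixed accuracies. A one-pass algorithm attains this size from a near-optimal target network. For general Lipschitz activations and fixed dimension, we prove functional large deviation principles at two speeds for a rescaled random subnetwork, with the weights frozen. The main tool is a limit shape theorem, in operator norm, for all the small submatrices of a chain of Gaussian matrices.
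\end{abstract}

\maketitle

\section{Introduction}

A wide neural network with Gaussian weights is close to a Gaussian process, and its atypical behavior is described by large deviation principles (LDPs); see \cite{MPT24,Vog24,ABH26}. For multi-layer perceptrons (MLPs) with Lipschitz activations, Macci, Pacchiarotti, Papagiannouli, Torrisi and Trevisan \cite{MPPTT26} proved an LDP for the whole output function, in the uniform topology. Rate functions of this kind have been proposed as a measure of the complexity of a predictor \cite{PTZ26}.

These LDPs concern events that one does not expect to see in a network drawn once. A network, however, has exponentially many subnetworks, and some of them must be atypical. The strong lottery ticket hypothesis \cite{FC19,RWKFR20,MYSS20} asks what such subnetworks can compute without any training. In this work we give an exact asymptotic answer when whole neurons are deleted and a vanishing fraction of them is kept. For ReLU, the number of neurons needed to compute a function turns out to be proportional to its weight-decay cost.

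\subsection{Main results and outline of their proofs}

Fix a depth $L\ge2$ and an output dimension $\dout$. Put $n_0=\din$, $n_L=\dout$, and $n_\ell=n$ for $1\le \ell\le L-1$. Let $G^{(\ell)}\in\R^{n_\ell\times n_{\ell-1}}$ be independent matrices with i.i.d.\ standard Gaussian entries, and let $W^{(\ell)}=G^{(\ell)}/\sqrt{n_{\ell-1}}$ be the LeCun weights. A \emph{mask} $S$ is a subset of the $(L-1)n$ hidden neurons. Deleting the rows and columns of the other hidden neurons leaves matrices $G^{(\ell)}_S$, $W_S^{(\ell)}$ and the subnetwork
\[
f_S(x)=W_S^{(L)}\sigma\big(W_S^{(L-1)}\cdots\sigma(W_S^{(1)}x)\big).
\]
We regard $f_S$ as an element of $C(\cX;\R^{\dout})$, with the uniform norm $\nor{\cdot}_\infty$, for a compact set $\cX\subseteq\R^{\din}$.

For a ReLU network $U=(U^{(1)},\dots,U^{(L)})$ with arbitrary finite hidden widths, let $F_U$ be its output and let $\cE(U)$ be half the sum of the squares of its weights. The \emph{weight-decay cost} of $f$, also known as its representation cost, is
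\[
R(f):=\lim_{\eps\downarrow0}R_\eps(f),\qquad R_\eps(f):=\inf\{\cE(U):\nor{F_U-f}_\infty\le\eps\}.
\]

\begin{theorem}\label{thm:main}
Let $\sigma(u)=\max\{u,0\}$, let $\din=\din(n)=o(n)$, and let $\cX=\cX(n)$ be a compact subset of the unit ball of $\R^{\din}$. Set
\[
\kappa_n:=\frac{L\,n\,(\din/n)^{1/L}}{\log(n/\din)} .
\]
For every $t>0$, the following holds as $n\to\infty$.
\begin{enumerate}
\item[(i)] The Hausdorff distance between
\[
\{f_S:|S|\le t\kappa_n\}\qquad\text{and}\qquad\{f:R(f)\le t\}
\]
tends to $0$ in probability. This remains true if $S$ is required to have the same number of neurons in every hidden layer.
\item[(ii)] Given a deterministic network $U=U(n)$ with $\cE(U)\le t$ and $o(\kappa_n)$ hidden neurons, a greedy algorithm that reads each random weight at most once returns a mask with $|S|\le t\kappa_n$ and $\nor{f_S-F_U}_\infty\to0$ in probability.
\end{enumerate}
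\end{theorem}

The surviving weights are not rescaled, and the random network has the same depth as the target. Two consequences are the size of the smallest winning ticket, and the equivalence between penalizing the number of neurons kept and training with weight decay.

\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:main}, let $\din$ and $\cX$ be fixed.
\begin{enumerate}
\item[(i)] Let $f\in C(\cX;\R^{\dout})$. At every continuity point $\eps>0$ of the monotone map $\eps\mapsto R_\eps(f)\in[0,\infty]$,
\[
\frac1{\kappa_n}\min\{|S|:\nor{f_S-f}_\infty\le\eps\}\to R_\eps(f)\quad\text{in probability.}
\]
\item[(ii)] Let $\cL:C(\cX;\R^{\dout})\to[0,\infty)$ be continuous, let $\lambda>0$, and let $S_n$ minimize $\cL(f_S)+\lambda|S|/\kappa_n$. Then the distance from $f_{S_n}$ to the set of minimizers of $\cL+\lambda R$ tends to $0$ in probability.
\end{enumerate}
\end{corollary}

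For instance, let $\cX$ be the unit ball and $f(x)=\sigma(\theta\cdot x)$ with $|\theta|=1$. Since $|F_U(\theta)|\le(2\cE(U)/L)^{L/2}$, with equality for a single path with equal norms, $R_\eps(f)=\frac L2(1-\eps)^{2/L}$ for $\eps<1$. The smallest ticket therefore has about $\frac12L^2(1-\eps)^{2/L}\din^{1/L}n^{1-1/L}/\log n$ neurons.

Our second theorem counts subnetworks and allows any Lipschitz activation. Here ``quenched'' means that the weights are frozen and only the mask is sampled; the precise definition is in Section~\ref{sec:ld}.

\begin{theorem}\label{thm:ldp}
Fix $\din$, a compact set $\cX\subseteq\R^{\din}$ and a Lipschitz activation $\sigma$.
\begin{enumerate}
\item[(i)] Let $m\to\infty$ with $m/n\to0$, and let $S$ be uniform among the masks with $m$ neurons in each hidden layer. Let $g_S$ be the subnetwork with weights $W_S^{(1)}$ and $G_S^{(\ell)}/\sqrt m$ for $\ell\ge2$. Then $g_S/\sqrt m$ satisfies the quenched LDP with speed $m$ and the rate function $I$ of \cite{MPPTT26}.
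\item[(ii)] Let $k\to\infty$ with $k/n\to0$, put $s=k\log(n/k)$, and let $S$ be uniform among the masks with $|S|=k$. Let $h_S$ be the subnetwork with weights $\sqrt{k/s}\,G_S^{(1)}$, then $G_S^{(\ell)}/\sqrt s$ for $1<\ell<L$, and finally $G_S^{(L)}/\sqrt{ks}$. Then $h_S$ satisfies the quenched LDP with speed $s$ and the rate function $I^\sigma$ of \eqref{eq:rate}. Moreover, $\{h_S:|S|=k\}$ converges in probability, in Hausdorff distance, to the compact set $\{I^\sigma<\infty\}$. For ReLU,
\[
I^\sigma(f)=\begin{cases}R(f)&\text{if }R(f)\le1,\\ \infty&\text{otherwise.}\end{cases}
\]
\end{enumerate}
\end{theorem}

For ReLU, $h_S$ is a deterministic multiple of $f_S$. Informally, about $e^{s(1-R(f))}$ of the roughly $e^s$ masks satisfy $h_S\approx f$ when $R(f)\le 1$, and none does otherwise.

The proofs are organized as follows.
\begin{enumerate}
\item[(i)] In Section~\ref{sec:weights} we describe the weights of all the subnetworks with $k$ neurons, up to a small error in operator norm. Choosing a neuron provides $\log(n/k)$ units of entropy. A pattern of weights occurs precisely when no set of neurons spans more Gaussian energy than the entropy it provides.
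\item[(ii)] In Section~\ref{sec:relu} we use the homogeneity of ReLU to spread the energy of a network evenly over its neurons. The $2^k$ constraints then reduce to a single bound on $\cE$. This gives Theorem~\ref{thm:main} and Corollary~\ref{cor:main}.
\item[(iii)] In Section~\ref{sec:ldp} we prove Theorem~\ref{thm:ldp}. Its second part follows from Section~\ref{sec:weights}, and its first part from \cite{MPPTT26} and a layer-by-layer count.
\end{enumerate}

\subsection{Relation to the literature}

The LDPs in \cite{MPT24,Vog24,ABH26,MPPTT26} average over the weights. Theorem~\ref{thm:ldp}(i) shows that the functional rate function of \cite{MPPTT26} can be read off a single network. Identifying a random set of functions with a sub-level set of a rate function is in the tradition of the functional Erd\H{o}s--R\'enyi laws \cite{Deh91}. The cost $R$ has been studied in \cite{NTS15,SESS19,Jac23}, where the rescaling and balancing of ReLU neurons used below are standard tools.

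Strong lottery ticket theorems for the pruning of individual weights were proved in \cite{MYSS20,OHR20,PRNVP20}, and the sparsity of such tickets is bounded in \cite{NFGGM24}. Structured pruning is treated in \cite{CDN23}. For one hidden layer, \cite{MYSS20} relates neuron pruning to random features, and \cite{FGMN26} separates it from weight pruning. These works focus on the width required for a given accuracy. We keep the accuracy fixed, on the unit ball, so there is no conflict with their lower bounds. We are not aware of an earlier limit shape or sharp constant for tickets in deep networks.

Extremes of particular statistics over Gaussian submatrices are well understood; see \cite{BDN17,GL18} for the average of the entries and \cite{CJL21} for eigenvalues. Theorem~\ref{thm:weights} describes the submatrices themselves. Its condition is a Gaussian analogue of the density condition for small subgraphs of random graphs \cite{Bol81}, and of the conditions in the multivariate covering lemma \cite{EK11}. The idea of completing a weak second moment bound by concentration of measure is due to Frieze \cite{Fri90}.

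\subsection{Perspectives}

Three questions are left open. First, we obtain no useful rate of convergence; the natural small parameter is only $1/\log(n/k)$. Second, we do not identify the limit set when a fixed positive fraction of the neurons is kept, a regime in which the problem resembles a multipartite spin glass. Third, our algorithm chooses the widths of the ticket. For tickets with equal widths and $L\ge3$ we prove existence only, and \cite{GL18} suggests that finding the extremal ones may be hard.

\section{Notation and basic facts}

\subsection{General notation}

We write $|\cdot|$ for Euclidean norms and for cardinalities. For matrices, $\nor\cdot$ and $\ip{\cdot,\cdot}$ are the Hilbert--Schmidt norm and scalar product, $\nor\cdot_{\op}$ is the operator norm, and $\varsigma_1\ge\varsigma_2\ge\cdots$ are the singular values, completed by zeros. The symbol $\cost$ stands for finite constants that may depend on $L$ and on the indicated arguments. Limits are taken as $n\to\infty$, and ``w.h.p.'' means with probability tending to one. The minimum of the empty set is $\infty$.

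\subsection{Gaussian estimates}

Let $\xi$ be a standard Gaussian vector, $\phi$ a $1$-Lipschitz function, $\cG$ a closed set and $u\ge0$. Then
\begin{gather}
P\big(\phi(\xi)\ge\EE\phi(\xi)+u\big)\le e^{-u^2/2},\label{eq:conc}\\
P(\xi\in\cG)\,P\big(\operatorname{dist}(\xi,\cG)\ge u\big)\le e^{-u^2/4};\label{eq:maurey}
\end{gather}
see \cite{LT91} and \cite{Mau91}. The expected operator norm of an $a\times b$ standard Gaussian matrix is at most $\sqrt a+\sqrt b$ \cite[Theorem 7.3.1]{Ver18}.

\subsection{Neural networks}

An \emph{array} is a tuple $V=(V^{(1)},\dots,V^{(L)})$ with $V^{(\ell)}\in\R^{k_\ell\times k_{\ell-1}}$, $k_0=\din$ and $k_L=\dout$. Its \emph{size} is the number $k=k_1+\dots+k_{L-1}\ge1$ of its hidden neurons. We think of the entries as weights of edges. Since $L\ge2$, every edge has a hidden endpoint. We put
\[
\ip{V,V'}=\sum_\ell\ip{V^{(\ell)},V'^{(\ell)}},\quad \cE(V)=\tfrac12\nor V^2=\tfrac12\ip{V,V},\quad\nor V_{\op}=\max_\ell\|V^{(\ell)}\|_{\op},
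\]
and call $\cE(V)$ the \emph{energy}. With $D=\din+\dout$, a standard Gaussian array $\xi$ of size at most $k$ satisfies
\begin{equation}\label{eq:opnorm}
\EE\nor\xi_{\op}\le2L\sqrt{k+D}.
\end{equation}

For a set $A$ of hidden neurons, let $V[A]$ be obtained by setting to zero every edge that has a hidden endpoint outside $A$. Thus $V[\emptyset]=0$, and the operation increases neither ranks nor operator norms. An array of size $k$ is \emph{admissible} if
\begin{equation}\label{eq:adm}
\cE(V[A])\le\frac{|A|}k\qquad\text{for every set $A$ of hidden neurons.}
\end{equation}
In that case $\cE(V)\le1$ and $\nor V_{\op}\le\sqrt2$.

For a Lipschitz function $\sigma$, put $\sigma_k(u)=\sigma(\sqrt k\,u)/\sqrt k$. An array of size $k$ computes
\[
F_V(x)=V^{(L)}\sigma_k\big(V^{(L-1)}\cdots\sigma_k(V^{(1)}x)\big).
\]
For ReLU we have $\sigma_k=\sigma$, so this agrees with the notation of the introduction. On $\R^{k_\ell}$, the map $\sigma_k$ has the same Lipschitz constant as $\sigma$, and its value at the origin has norm at most $|\sigma(0)|$. Replacing one matrix at a time, we find for arrays with the same widths and with operator norms at most $3$ that
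\begin{equation}\label{eq:lip}
\nor{F_V-F_{V'}}_\infty\le\cost\big(\sigma,\sup_{x\in\cX}|x|\big)\nor{V-V'}_{\op}.
\end{equation}
The constant depends neither on the widths nor on $D$. For the same reason, these functions $F_V$ are uniformly bounded and uniformly Lipschitz on $\cX$.

For fixed $\cX$, we define
\begin{equation}\label{eq:rate}
I^\sigma(f):=\lim_{\eps\downarrow0}\inf\big\{\cE(V):V\text{ admissible, of any size, }\nor{F_V-f}_\infty<\eps\big\}.
\end{equation}
This function is lower semicontinuous. It is at most $1$ on the closure $\cK$ of $\{F_V:V\text{ admissible}\}$ and infinite elsewhere. By the Arzel\`a--Ascoli theorem $\cK$ is compact, and hence so are the sub-level sets of $I^\sigma$.

\subsection{Large deviations}\label{sec:ld}

Consider a random function that depends on the weights $G$ and on an independent mask $S$, and let $\mu_n$ be its conditional law given $G$. It satisfies the \emph{quenched LDP} with speed $a_n$ and rate function $I$ if $I$ has compact sub-level sets and the following holds. For every open set $O$ and $u>\inf_OI$, and for every closed set $C$ and $u'<\inf_CI$,
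\[
\mu_n(O)\ge e^{-a_nu}\quad\text{w.h.p.},\qquad\mu_n(C)\le e^{-a_nu'}\quad\text{w.h.p.}
\]

We now recall what we need from \cite{MPPTT26}. Let $\cX_0\subseteq\cX$ have $p$ points, and let $N\in\R^p$ and $a\in\R^{\dout}$ be independent standard Gaussian vectors. For a positive semidefinite $p\times p$ matrix $q$, put
\[
Y_\ell(q)=\sigma(\sqrt qN)^{\otimes2}\quad(1\le\ell\le L-2),\qquad Y_{L-1}(q)=a\otimes\sigma(\sqrt qN).
\]
Let $J_\ell(\cdot|q)$ be the Legendre transform of the logarithmic moment generating function of $Y_\ell(q)$.

\begin{theorem}[{\cite[Theorem 1.1, Propositions 3.2 and 4.2]{MPPTT26}}]\label{thm:source}
Let $g$ be the output of an MLP with LeCun weights, Lipschitz activation and all hidden widths equal to $m$. As $m\to\infty$, the functions $g/\sqrt m$ are exponentially tight and satisfy the LDP in $C(\cX;\R^{\dout})$, with speed $m$ and a rate function $I$ that has compact sub-level sets. For every finite $\cX_0\subseteq\cX$,
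\begin{equation}\label{eq:source}
I(f)\ge\inf_{y_1,\dots,y_{L-2}}\sum_{\ell=1}^{L-1}J_\ell(y_\ell|y_{\ell-1}),
\end{equation}
where $y_0=(x\cdot x'/\din)_{x,x'\in\cX_0}$, $y_{L-1}=f|_{\cX_0}$, and the infimum runs over positive semidefinite matrices.
\end{theorem}

In \cite{MPPTT26}, the last summand appears as an infimum over one more kernel. That infimum equals $J_{L-1}(\cdot|q)$, because both are rate functions for the empirical mean of independent copies of $Y_{L-1}(q)$.

As in \cite{MPPTT26}, we also use the continuity of the Legendre transform under epi-convergence. If finite convex functions $\Lambda_M$ on a Euclidean space increase to a proper function $\Lambda$, then for every open set $O$ and every $y\in O$,
\begin{equation}\label{eq:epi}
\limsup_{M\to\infty}\ \inf_O\Lambda_M^*\le\Lambda^*(y);
\end{equation}
see \cite[Proposition 7.4 and Theorem 11.34]{RW98}.

\section{The limit shape of the weights}\label{sec:weights}

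Throughout this section, $k=k(n)\ge1$ and $D=D(n)$ satisfy
\begin{equation}\label{eq:regime}
n/k\to\infty,\qquad D/s\to0,\qquad\text{where }s:=k\log(n/k).
\end{equation}
In particular $k+D=o(s)$. An \emph{enumeration} $\pi$ of a mask lists its neurons, layer by layer, in some order. It defines an array $G^\pi$, and we put $X^\pi=G^\pi/\sqrt s$. For the increasing enumeration of $S$ we write $G_S$ and $X^S$.

\begin{theorem}[Limit shape of Gaussian submatrices]\label{thm:weights}
Assume \eqref{eq:regime} and let $\eps>0$. Then w.h.p.\ the following statements hold.
\begin{enumerate}
\item[(a)] For every mask $S$ of size $k$ there is an admissible array $V^S$ with $\nor{X^S-V^S}_{\op}\le\eps$.
\item[(b)] These arrays can be chosen so that, for every $u\in[0,1]$, at most $e^{s(1-u+\eps)}$ masks satisfy $\cE(V^S)\ge u$.
\item[(c)] For every admissible array $V$ of size $k$, at least $e^{s(1-\cE(V)-\eps)}$ masks, and so at least one, have an enumeration $\pi$ with $\nor{X^\pi-V}_{\op}\le\eps$.
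\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a) and (b)]
Fix $\eta\in(0,1/2]$ with $6\eta^{1/4}\le\eps$, and an integer $r$ with $\sum_{i\le r}1/i>4/\eta^2$. We proceed in four steps.

\textbf{Step 1: a union bound.} For an array $Y$, put
\[
N_r(Y):=\Big(\sum_\ell\sum_{i\le r}\varsigma_i(Y^{(\ell)})^2\Big)^{1/2}.
\]
This is the supremum of $\ip{Y,Z}$ over the arrays $Z$ with $\nor Z\le1$ whose matrices have rank at most $r$. So $N_r$ is $1$-Lipschitz. By \eqref{eq:opnorm}, uniformly over the masks $T$ with $|T|\le k$,
\begin{equation}\label{eq:mean}
\EE N_r(G_T)\le\sqrt{Lr}\;\EE\nor{G_T}_{\op}=o(\sqrt s).
\end{equation}
The number of masks of size $j\le k$ is at most
\begin{equation}\label{eq:count}
(eLn/j)^j\le\exp\big(js/k+k\log(eL)\big).
\end{equation}
For large $n$, \eqref{eq:conc} and \eqref{eq:mean} show that a given mask of size $j$ violates
\begin{equation}\label{eq:union}
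N_r(X^T)\le\sqrt{2|T|/k}+\eta
\end{equation}
with probability at most $\exp(-js/k-\eta^2s/8)$. Since $k=o(s)$, w.h.p.\ \eqref{eq:union} holds for all masks $T$ with $|T|\le k$. We work on this event.

\textbf{Step 2: removing the noise.} Let $|S|=k$, $X=X^S$ and $\tau_i^2=\sum_\ell\varsigma_i(X^{(\ell)})^2$. By \eqref{eq:union}, $\sum_{i\le r}\tau_i^2\le4$. By the choice of $r$, there is $i\le r$ with $i\tau_i^2\le\eta^2$. Let $U$ be obtained by keeping the $i-1$ largest singular values of each matrix of $X$. Then $\nor{X-U}_{\op}\le\eta$ and $\nor U\le N_r(X)\le2$. If the matrices of $Z$ have rank at most $i$, then
\[
|\ip{X-U,Z}|\le\sum_\ell\varsigma_i(X^{(\ell)})\sqrt i\,\|Z^{(\ell)}\|\le\eta\nor Z.
\]
Take $Z=U[A]$, and apply \eqref{eq:union} to the subset of $S$ that corresponds to $A$. We get
\[
\nor{U[A]}^2=\ip{X,Z}-\ip{X-U,Z}\le\big(\sqrt{2|A|/k}+2\eta\big)\nor{U[A]}.
\]
Consequently,
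\begin{equation}\label{eq:almost}
\cE(U[A])\le|A|/k+4\eta\qquad\text{for every }A.
\end{equation}

\textbf{Step 3: removing a dense core.} Let $\delta=\sqrt\eta$, and let $B$ maximize $\cE(U[A])-(1+\delta)|A|/k$ over all $A$. The maximum is nonnegative, so \eqref{eq:almost} gives $|B|/k\le4\delta$, and then $\cE(U[B])\le8\delta$. Put $U'=U-U[B]$. For every $A$, the maximality of $B$ yields
\[
\cE(U'[A])\le\cE(U[A\cup B])-\cE(U[B])\le(1+\delta)\frac{|A\setminus B|}k.
\]
Hence $V^S:=U'/\sqrt{1+\delta}$ is admissible. Moreover,
\[
\nor{X-V^S}_{\op}\le\eta+\nor{U[B]}+\tfrac\delta2\nor U\le\eta+4\sqrt\delta+\delta\le\eps,
\]
which proves (a).

\textbf{Step 4: counting.} By construction $\nor{V^S}\le N_r(X^S)$. By \eqref{eq:conc}, \eqref{eq:mean} and \eqref{eq:count}, the expected number of masks of size $k$ with $N_r(X^S)\ge\sqrt{2u}$ is at most $e^{s(1-u+o(1))}$. By Markov's inequality, w.h.p.\ their number is at most $e^{s(1-u+\eps/2)}$ for each of the finitely many multiples $u$ of $\eps/2$ in $[0,1]$. Monotonicity in $u$ gives (b).
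\end{proof}

For the converse, we put $M=\lfloor n/k\rfloor\ge n/(2k)$. To every hidden neuron of a given array of size $k$ we assign a \emph{pool} of $M$ neurons in the same layer of the random network, with all pools disjoint. A \emph{selection} $\pi$ picks one neuron from each pool. The $M^k$ selections are enumerations of distinct masks.

\begin{proof}[Proof of (c)]
Fix $\eta>0$ with $2\eta+4\sqrt\eta\le\eps$. In the first two steps we fix an admissible $V$ and put $H=\sqrt s\,V$. All estimates hold for large $n$, uniformly in $V$ and in its widths.

\textbf{Step 1: a truncated second moment.} For a selection $\pi$, let
\[
\rho_\pi=\exp\big(\ip{G^\pi,H}-\tfrac12\nor H^2\big).
\]
Let $E_\pi$ be the event that $\xi=G^\pi-H$ satisfies
\[
\nor\xi_{\op}\le\eta\sqrt s\qquad\text{and}\qquad\ip{\xi,H[A]}\le\eta s\quad\text{for every }A.
\]
Under the measure $\rho_\pi\,dP$, the array $\xi$ is standard Gaussian, and $\ip{\xi,H[A]}$ has variance at most $2s$. By \eqref{eq:opnorm}, the complement of $E_\pi$ then has probability at most $o(1)+2^ke^{-\eta^2s/4}=o(1)$. Therefore
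\[
Q:=M^{-k}\sum_\pi\rho_\pi1_{E_\pi}\qquad\text{satisfies}\qquad\EE Q\ge\tfrac12.
\]

Suppose that $\pi$ and $\pi'$ agree exactly on the set $A$. Since the pools are disjoint, $G^\pi$ and $G^{\pi'}$ share the entries on the edges retained by $[A]$, and all their other entries are independent. Accordingly, $\rho_\pi=\rho^A\tilde\rho_\pi$ and $\rho_{\pi'}=\rho^A\tilde\rho_{\pi'}$, where $\rho^A,\tilde\rho_\pi,\tilde\rho_{\pi'}$ are independent and have mean one. On $E_\pi$, admissibility gives
\begin{equation}\label{eq:shared}
\rho^A=\exp\big(\ip{\xi,H[A]}+s\,\cE(V[A])\big)\le e^{\eta s+s\cE(V[A])}\le e^{\eta s+s|A|/k}.
\end{equation}
Using this for one of the two factors $\rho^A$, we obtain $\EE[\rho_\pi\rho_{\pi'}1_{E_\pi}]\le e^{\eta s+s|A|/k}$. The proportion of pairs that agree exactly on $A$ is at most $M^{-|A|}\le2^{|A|}e^{-s|A|/k}$. Summing over $A$ gives $\EE Q^2\le3^ke^{\eta s}$. By the Paley--Zygmund inequality,
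\[
P(Q\ge1/4)\ge\tfrac1{16}3^{-k}e^{-\eta s}\ge e^{-2\eta s}.
\]

\textbf{Step 2: concentration.} Let $\cG$ be the closed set of values of $G$ for which at least $e^{s(1-\cE(V)-2\eta)}$ selections satisfy $\nor{X^\pi-V}_{\op}\le\eta$. By \eqref{eq:shared}, with $A$ the set of all hidden neurons, $\rho_\pi1_{E_\pi}\le e^{s(\cE(V)+\eta)}$. Also $M^k\ge2^{-k}e^s$. Hence $Q\ge1/4$ implies $G\in\cG$, and $P(G\in\cG)\ge e^{-2\eta s}$. By \eqref{eq:maurey},
\[
P\big(\operatorname{dist}(G,\cG)\ge4\sqrt{\eta s}\big)\le e^{-2\eta s}.
\]
Moving $G$ by a Euclidean distance $4\sqrt{\eta s}$ moves every $X^\pi$ by at most $4\sqrt\eta$. So, with probability at least $1-e^{-2\eta s}$, at least $e^{s(1-\cE(V)-2\eta)}$ selections satisfy $\nor{X^\pi-V}_{\op}\le\eta+4\sqrt\eta$.

\textbf{Step 3: all arrays at once.} Fix the widths. If $\cE(V)\le1$, each matrix of $V$ has at most $32/\eta^2$ singular values above $\eta/4$. It is thus within $\eta/4$, in operator norm, of a sum of at most $32/\eta^2$ matrices $u\otimes v$ with $|u|\le\sqrt2$ and $|v|\le1$. By discretizing these vectors, we cover $\{\cE\le1\}$ with $\exp(\cost(\eta)(k+D))$ closed balls of radius $\eta/2$ for $\nor\cdot_{\op}$. In each ball that contains an admissible array, pick one of least energy.

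There are at most $(k+1)^L$ choices of widths, so altogether we have picked $e^{o(s)}$ arrays. W.h.p.\ the conclusion of Step 2 holds for all of them. Every admissible $V$ of size $k$ is within $\eta$ of a picked array of no larger energy, and (c) follows.
\end{proof}

\begin{example}
Let $L=3$ and $k_1=k_2=m$. Let $V$ have energy $1$, with $V^{(2)}$ constant and positive and the other matrices zero. If $A$ contains proportions $a_1,a_2$ of the two layers, \eqref{eq:adm} reads $a_1a_2\le(a_1+a_2)/2$, so $V$ is admissible. Theorem~\ref{thm:weights} then says that the largest average of an $m\times m$ submatrix of $G^{(2)}$ is asymptotic to $2\sqrt{\log(n/m)/m}$ when $m=o(n)$, in agreement with \cite{BDN17}.
\end{example}

Some admissible arrays can be found greedily. We say that a hidden neuron \emph{owns} its incoming edges and, if it lies in the last hidden layer, also its outgoing edges. Every edge has exactly one owner. An array of size $k$ is \emph{forward admissible} if its hidden layers are nonempty and the edges owned by each neuron have energy at most $1/k$. This implies \eqref{eq:adm}, since every edge retained by $[A]$ is owned by a neuron in $A$.

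\begin{proposition}[Greedy selection]\label{prop:greedy}
Assume \eqref{eq:regime}. Given a deterministic forward admissible array $V$ of size $k$, the algorithm below reads each entry of $G$ at most once and returns a selection $\pi$ with $\EE\nor{X^\pi-V}_{\op}\to0$, uniformly in $V$.
\end{proposition}

\begin{proof}
Let $H=\sqrt s\,V$, and let $H_v$ be the vector of its weights on the edges owned by $v$. Write $H_v=b_ve_v$, where $e_v$ is a unit vector and $0\le b_v\le\sqrt{2\log(M+1)}$. We process the neurons layer by layer. When $v$ is reached, the previous layer has been selected, so each of the $M$ candidates in the pool of $v$ has a vector $Y_j$ of owned weights. The algorithm selects the candidate that minimizes $|Y_j\cdot e_v-b_v|$. Call the minimum $\Delta_v$.

The vectors $Y_j$ have not been read before, so they are independent standard Gaussian vectors given the past. Fix $\eta\in(0,1/2)$. For large $M$, the interval $[(1-\eta)b_v,(1-\eta)b_v+1]$ has Gaussian measure at least $M^{-1+\eta}$. Hence $\Delta_v\le\eta b_v+1$, except with probability $e^{-M^\eta}$. Since always $\Delta_v\le b_v+|Y_1\cdot e_v|$, and $\eta$ is arbitrary, we get $\EE\Delta_v^2=o(\log M)$, uniformly in $v$ and $V$.

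The choice does not involve the components orthogonal to $e_v$. In each selected vector, replace the component along $e_v$ by a fresh standard Gaussian variable $\gamma_v$. The resulting vectors form a standard Gaussian array $\xi$, and
\[
\nor{G^\pi-H-\xi}^2\le\sum_v(\Delta_v+|\gamma_v|)^2.
\]
The right-hand side has expectation $o(k\log M)=o(s)$. We conclude by \eqref{eq:opnorm}.
\end{proof}

\section{ReLU networks}\label{sec:relu}

In this section $\sigma$ is the ReLU. Then $F_{cU}=c^LF_U$ and $\cE(cU)=c^2\cE(U)$ for $c>0$. It follows that $\{R\le t\}$ is the closure of $\{F_U:\cE(U)\le t\}$, and that
\begin{equation}\label{eq:scaling}
\{R\le t\}=t^{L/2}\{R\le1\}.
\end{equation}
By adding isolated neurons, we may assume that the hidden layers of a target $U$ are nonempty. We need two deterministic lemmas. The first is a variant of the Maurey--Barron sampling argument \cite{Bar93}, and is proved in Appendix~\ref{app}.

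\begin{lemma}\label{lem:compress}
Let $\cX$ lie in the unit ball, let $\cE(U)\le1$ and let $m\ge1$. There is an array $U'$ with all hidden widths equal to $m$ such that $\cE(U')\le\cE(U)$ and $\nor{F_U-F_{U'}}_\infty\le\cost/\sqrt m$. The constant depends only on $L$.
\end{lemma}

\begin{lemma}\label{lem:split}
Let $U$ have size $m$ and $\cE(U)\le1$.
\begin{enumerate}
\item[(i)] For $k>m$, there is a forward admissible array $V$ of size $k$ with $\cE(V)\le\cE(U)$ and $F_V=(1-m/k)^{L/2}F_U$.
\item[(ii)] For $k'>m$, there is an admissible array $V$ with all hidden widths equal to $k'$ and $F_V=(1-m/k')^{L/2}F_U$.
\end{enumerate}
\end{lemma}

\begin{proof}
To \emph{split} an array, we replace each hidden neuron $i$ by $m_i\ge1$ copies, and divide the weight of each edge by $\sqrt{m_i}$ for each hidden endpoint $i$. This changes neither the energy nor, by homogeneity, the function. The incoming and outgoing energies of a copy of $i$ are those of $i$ divided by $m_i$.

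(i) Let $c_i$ be the energy owned by $i$, so that $\sum_ic_i\le1$. Split with $m_i=\lfloor(k-m)c_i\rfloor+1$. There are at most $k$ copies, and each owns energy at most $1/(k-m)$. Add isolated neurons to reach size $k$, and multiply all weights by $\sqrt{1-m/k}$.

(ii) By compactness, we may assume that $U$ has least energy among the arrays with the same widths and the same function. Multiplying the incoming weights of a neuron by $c>0$ and its outgoing weights by $1/c$ preserves the function. So every hidden neuron $i$ has equal incoming and outgoing energy, say $c_i$. All $L$ matrices then have the same energy, and the $c_i$ of any one layer sum to at most $1/L$.

Split with $m_i=\lfloor L(k'-m)c_i\rfloor+1$, add isolated neurons to reach width $k'$, and multiply all weights by $\sqrt{1-m/k'}$. Now every neuron has incoming and outgoing energy at most $1/(Lk')$. Charge to a neuron of layer $\ell$ the fraction $\frac{L-\ell}{L-1}$ of the energy of each incoming edge, and the fraction $\frac\ell{L-1}$ of the energy of each outgoing edge. The fractions charged for any one edge add up to $1$, also in the first and last matrices. The total charge of a neuron is at most
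\[
\frac L{L-1}\cdot\frac1{Lk'}=\frac1{(L-1)k'}.
\]
The edges retained by $[A]$ are charged entirely to $A$, so \eqref{eq:adm} holds with $k=(L-1)k'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k=\lfloor t\kappa_n\rfloor$ and $s_0=(\din n^{L-1})^{1/L}$. Then $k\to\infty$, $n/k\to\infty$ and $\log(n/k)\sim\frac1L\log(n/\din)$. Hence $s/s_0\to t$. Since $\din/s_0=(\din/n)^{1-1/L}\to0$, condition \eqref{eq:regime} holds. By homogeneity,
\[
f_S=(s/s_0)^{L/2}F_{X^S}.
\]
In view of \eqref{eq:scaling}, and since $\{R\le1\}$ is bounded uniformly in $n$, it suffices to compare $\{F_{X^S}:|S|\le k\}$ with $\{R\le1\}$. Fix $\eps\in(0,1)$ and work on the event of Theorem~\ref{thm:weights}.

Given $S$ with $|S|\le k$, extend it to a mask $S'$ of size $k$, and let $A$ be the set of neurons of $X^{S'}$ that come from $S$. Then $F_{X^S}=F_{X^{S'}[A]}$. By Theorem~\ref{thm:weights}(a) and \eqref{eq:lip}, this function is within $\cost\eps$ of $F_{V^{S'}[A]}$, which lies in $\{R\le1\}$.

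Conversely, let $\cE(U)\le1$. Apply Lemma~\ref{lem:compress} with $m=\lceil\eps^{-2}\rceil$, and then Lemma~\ref{lem:split}(i). For large $n$, independently of $U$, we obtain an admissible $V$ of size $k$ with $\nor{F_V-F_U}_\infty\le\cost\eps$. Reordering the neurons of a layer does not change the function. So Theorem~\ref{thm:weights}(c) and \eqref{eq:lip} give a mask of size $k$ with $\nor{F_{X^S}-F_U}_\infty\le\cost\eps$. For equal widths, repeat this paragraph with Lemma~\ref{lem:split}(ii) and $k=(L-1)\lfloor t\kappa_n/(L-1)\rfloor$, for which again $s/s_0\to t$. This proves (i).

For (ii), apply Lemma~\ref{lem:split}(i) to $U/\sqrt t$, whose size is $o(k)$. Then use Proposition~\ref{prop:greedy} and \eqref{eq:lip}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
(i) Let $\eps'<\eps<\eps''$. If $t>R_{\eps'}(f)$, some $F_U$ with $\cE(U)\le t$ is within $\eps'$ of $f$. So w.h.p.\ some $f_S$ with $|S|\le t\kappa_n$ is within $\eps$ of $f$. If $0<t<R_{\eps''}(f)$, no $F_U$ with $\cE(U)\le t$ is within $\eps''$ of $f$, and w.h.p.\ there is no such mask. Now let $\eps'$ and $\eps''$ tend to $\eps$.

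(ii) Realize all the networks on one probability space. Any subsequence has a further subsequence along which Theorem~\ref{thm:main}(i) holds almost surely for all rational $t>0$, and we argue along it. Comparison with the empty mask shows that $|S_n|/\kappa_n\le\cL(0)/\lambda$. The sub-level sets of $R$ are compact. Hence $(f_{S_n},|S_n|/\kappa_n)$ is relatively compact, and each limit point $(f,u)$ satisfies $R(f)\le u$. If $R(f')<t$ with $t$ rational, then $f'$ is a limit of functions $f_S$ with $|S|\le t\kappa_n$. The minimality of $S_n$ gives
\[
\cL(f)+\lambda R(f)\le\cL(f)+\lambda u\le\cL(f')+\lambda t.
\]
Letting $t\downarrow R(f')$, we see that $f$ minimizes $\cL+\lambda R$.
\end{proof}

\section{Large deviations}\label{sec:ldp}

We return to a general Lipschitz activation, with $\din$ and $\cX$ fixed, and start from the larger speed.

\begin{proof}[Proof of Theorem~\ref{thm:ldp}(ii)]
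Condition \eqref{eq:regime} holds, $h_S=F_{X^S}$, and the number of masks of size $k$ is $e^{s+o(s)}$.

\textbf{Step 1: upper bound.} Let $C$ be closed and $0<u<\inf_CI^\sigma$. By Theorem~\ref{thm:weights}(a) and \eqref{eq:lip}, w.h.p.\ all the $h_S$ lie in any given neighborhood of $\cK$. If $C\cap\cK=\emptyset$, it follows that $\mu_n(C)=0$ w.h.p. Otherwise choose $u'$ with $u<u'<\inf_CI^\sigma\le1$. There is $\delta>0$ such that every admissible $V$ with $\operatorname{dist}(F_V,C)<\delta$ has $\cE(V)\ge u'$. If there were none, the compactness of $\cK$ would produce $f\in C$ with $I^\sigma(f)\le u'$. Parts (a) and (b) of Theorem~\ref{thm:weights}, with $\eps$ small, now give $\mu_n(C)\le e^{-su}$ w.h.p.

\textbf{Step 2: changing the size.} Let $V$ be admissible of size $k_0$. We construct admissible arrays $V_k$ of size $k$ with $\cE(V_k)\le\cE(V)$ and $F_{V_k}\to F_V$.

Split every neuron into $j=\lfloor k/k_0\rfloor$ copies, as in Lemma~\ref{lem:split}, and call the result $\tilde V$. Since $\sigma_{jk_0}(u/\sqrt j)=\sigma_{k_0}(u)/\sqrt j$, we have $F_{\tilde V}=F_V$. Suppose that $\tilde A$ contains a proportion $a_v$ of the copies of $v$, and let the random set $A$ contain each $v$ independently with probability $a_v$. Then
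\[
\cE(\tilde V[\tilde A])=\EE\,\cE(V[A])\le\frac{\EE|A|}{k_0}=\frac{|\tilde A|}{jk_0},
\]
so $\tilde V$ is admissible. Add isolated neurons to reach size $k$, and multiply all weights by $\theta=\sqrt{jk_0/k}$. This gives an admissible array $V_k$. Since $\sigma_k(u)=\theta\sigma_{jk_0}(u/\theta)$, the function $F_{V_k}$ is the one computed by $\tilde V$ after its matrices are multiplied by factors in $[\theta^2,1]$. As $\theta\to1$, the claim follows from \eqref{eq:lip}.

\textbf{Step 3: lower bound.} Let $O$ be open and $u>\inf_OI^\sigma$. There is an admissible $V$ with $F_V\in O$ and $\cE(V)<u$. Theorem~\ref{thm:weights}(c), applied to $V_k$ with $\eps$ small, gives $\mu_n(O)\ge e^{-su}$ w.h.p. In particular, w.h.p.\ each ball in a finite cover of $\cK$ by small balls centered in $\cK$ contains some $h_S$. Together with Step 1, this proves the Hausdorff convergence.

\textbf{Step 4: ReLU.} By definition $I^\sigma\ge R$, and $I^\sigma$ is at most $1$ where it is finite. So $I^\sigma=\infty$ on $\{R>1\}$. If $R(f)\le1$, then $f$ is a limit of functions $F_U$ with $\cE(U)\le R(f)$. Lemma~\ref{lem:split}(i), with $k\to\infty$, gives $I^\sigma(f)\le R(f)$.
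\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ldp}(i)]
For each fixed $S$, the function $g_S$ is an MLP of width $m$ with LeCun weights. So $\EE\mu_n$ is the law in Theorem~\ref{thm:source}, and the upper bound follows from Markov's inequality. For the lower bound, let $O$ be open, let $f\in O$, and let $I(f)+L\eps<u$ with $\eps>0$.

\textbf{Step 1: reduction to finitely many inputs.} By exponential tightness and Markov's inequality, there is a compact set $\mathsf K\ni f$ with $\mu_n(\mathsf K^c)\le e^{-m(u+1)}$ w.h.p. By equicontinuity, there are a finite set $\cX_0\subseteq\cX$ and an open ball $B_{L-1}$ centered at $y_{L-1}=f|_{\cX_0}$ such that every $g\in\mathsf K$ with $g|_{\cX_0}\in B_{L-1}$ lies in $O$. It therefore suffices to prove that w.h.p.
\begin{equation}\label{eq:goal}
\mu_n\big(\{g:g|_{\cX_0}\in B_{L-1}\}\big)\ge2^{-L}e^{-m(I(f)+L\eps)}.
\end{equation}
By \eqref{eq:source}, we can fix $y_1,\dots,y_{L-2}$ such that the numbers $j_\ell:=J_\ell(y_\ell|y_{\ell-1})$ have sum at most $I(f)+\eps$.

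\textbf{Step 2: one layer.} Fix $\ell$, an open ball $B_\ell$ centered at $y_\ell$, and an integer $M$. Let $Y_{ij}(q)$, for $i\ge1$ and $j\le M$, be independent copies of $Y_\ell(q)$, built from Gaussian vectors $(N_{ij},a_{ij})$ that do not depend on $q$. Let $p_m(q)$ be the proportion of the maps $\pi:\{1,\dots,m\}\to\{1,\dots,M\}$ for which $\frac1m\sum_iY_{i\pi(i)}(q)\in B_\ell$. We claim that, for some $M=M_\ell$ and some ball $B_{\ell-1}$ centered at $y_{\ell-1}$,
\begin{equation}\label{eq:layer}
\inf_{q\in B_{\ell-1},\ q\succeq0}P\big(p_m(q)\ge e^{-m(j_\ell+\eps)}\big)\to1.
\end{equation}

First take $q=y_{\ell-1}$. By the law of large numbers and convexity, almost surely, for all $\lambda$,
\[
\frac1m\log\Big(M^{-m}\sum_\pi e^{\sum_i\ip{\lambda,Y_{i\pi(i)}}}\Big)\to\Lambda_M(\lambda):=\EE\log\Big(\frac1M\sum_{j\le M}e^{\ip{\lambda,Y_{1j}}}\Big).
\]
Since $Y_\ell(q)$ is integrable, $\Lambda_M$ is finite and differentiable everywhere. By the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ10}, almost surely the average along a uniform $\pi$ satisfies the LDP with rate function $\Lambda_M^*$.

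By Jensen's inequality, $\Lambda_M$ is nondecreasing in $M$ and bounded by $\Lambda(\lambda)=\log\EE e^{\ip{\lambda,Y_\ell(q)}}$. Its limit is $\Lambda$, by the law of large numbers and Fatou's lemma; the latter applies because the logarithm above is at least $\frac1M\sum_j\ip{\lambda,Y_{1j}}$. Let $B'$ be the ball concentric with $B_\ell$ and of half its radius. By \eqref{eq:epi}, we can fix $M$ with $\inf_{B'}\Lambda_M^*<j_\ell+\eps$. Then w.h.p.\ a proportion at least $e^{-m(j_\ell+\eps)}$ of the averages lies in $B'$.

Replacing $y_{\ell-1}$ by a nearby $q$ moves each of the $M^m$ averages by at most
\[
\cost(\sigma,y_{\ell-1})\nor{\sqrt q-\sqrt{y_{\ell-1}}}_{\op}\frac1m\sum_{i\le m}\sum_{j\le M}\big(1+|N_{ij}|^2+|a_{ij}|^2\big).
\]
The normalized double sum converges almost surely to a finite constant, and the square root is continuous. So \eqref{eq:layer} holds if $B_{\ell-1}$ is small enough.

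\textbf{Step 3: all layers.} Starting from $B_{L-1}$, choose the $M_\ell$ and $B_{\ell-1}$ backwards by Step 2. For large $n$, fix $m$ disjoint pools of $M_\ell$ neurons in each hidden layer $\ell$. A selection in the first $\ell$ layers determines the empirical post-activation kernel on $\cX_0$ if $\ell\le L-2$, and determines $g_S|_{\cX_0}/\sqrt m$ if $\ell=L-1$. Call the selection \emph{good} if this quantity lies in $B_\ell$. The empty selection, with kernel $y_0$, is good.

Condition on $G^{(1)},\dots,G^{(\ell-1)}$, and take a good selection in the first $\ell-1$ layers, with kernel $q$. The contributions of the candidates in layer $\ell$ are independent copies of $Y_\ell(q)$. Hence the proportion of good extensions has the law of $p_m(q)$. By \eqref{eq:layer} and Markov's inequality, w.h.p.\ at least half of the good selections have a proportion at least $e^{-m(j_\ell+\eps)}$ of good extensions. By induction, w.h.p.\ the proportion of good complete selections is at least $2^{-(L-1)}e^{-m(I(f)+L\eps)}$.

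The probability of this event does not depend on the system of pools. By Markov's inequality again, w.h.p.\ it holds for at least half of the systems. A uniform selection from a uniform system of pools is a uniform mask with $m$ neurons per layer, so \eqref{eq:goal} follows.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:compress}}\label{app}

We modify one hidden layer at a time. Let $a_i$ and $b_i$ be the vectors of incoming and outgoing weights of its neurons, and put
\[
\gamma=\sum_i|a_i||b_i|\le\frac12\sum_i(|a_i|^2+|b_i|^2)\le1.
\]
If $\gamma=0$, replace the layer by $m$ isolated neurons. Otherwise, let the random pair $(\alpha,\beta)$ equal $(a_i/|a_i|,b_i/|b_i|)$ with probability $|a_i||b_i|/\gamma$. Then
\[
\sum_ib_i\,\sigma(a_i\cdot h)=\gamma\,\EE[\beta\,\sigma(\alpha\cdot h)]\qquad\text{for every }h.
\]
Replace the layer by $m$ neurons with weights $\sqrt{\gamma/m}\,(\alpha_j,\beta_j)$, where the $(\alpha_j,\beta_j)$ are independent copies of $(\alpha,\beta)$. The two new matrices have total energy $\gamma$, so the energy of the array does not increase. The map displayed above changes at $h$ by at most $|h|\Gamma$, where
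\[
\Gamma=\sup_{|h|,|y|\le1}\Big|\frac1m\sum_{j\le m}(\beta_j\cdot y)\,\sigma(\alpha_j\cdot h)-\EE\big[(\beta\cdot y)\,\sigma(\alpha\cdot h)\big]\Big|.
\]
We symmetrize with independent random signs $\epsilon_j$ and use $4uv=(u+v)^2-(u-v)^2$. By the contraction inequality \cite[Theorem 4.12]{LT91}, composing with a $K$-Lipschitz function that vanishes at $0$ multiplies the expected supremum of the modulus of a Rademacher sum by at most $2K$. We apply this to the square on $[-2,2]$, and then to $\sigma$. The result is
\[
\EE\Gamma\le\frac\cost m\Big(\EE\Big|\sum_j\epsilon_j\alpha_j\Big|+\EE\Big|\sum_j\epsilon_j\beta_j\Big|\Big)\le\frac{2\cost}{\sqrt m}.
\]
Fix a sample with $\Gamma\le\EE\Gamma$. The other $L-2$ matrices have operator norm at most $\sqrt2$, so on the unit ball the output changes by at most $2^{(L-2)/2}\Gamma$. The widths of the other layers are unchanged. Repeating this for the $L-1$ hidden layers proves the lemma.\qed

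\end{document}
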